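# The Minimax Rate of Non-Smooth Distributed Optimization under a Sub-Linear Communication Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex optimization in which a worker observes noisy subgradients at points chosen by a server and replies with $R$ bits per dimension in each of $T$ rounds. For $R<1$, the dimension-free rate $1/\sqrt{RT}$ has been regarded as optimal, with or without error feedback. We show that the minimax rate over all protocols is instead
$$\Theta\Big(\frac1{\sqrt T}+\frac1{RT}\Big)$$
whenever $RT\ge1$ and the dimension is at least $4T$. The unquantized rate therefore needs only $\Theta(1/\sqrt T)$ bits per dimension. Our algorithm quantizes a momentum buffer with a fixed-length code, runs in polynomial time, and loses no logarithmic factor. It extends to any number of heterogeneous workers with the full linear speed-up in the oracle noise. The lower bound allows arbitrary memory and computation. It also shows that smooth and strongly convex objectives behave in the opposite way: there, a budget $R<1$ multiplies the number of rounds by $1/R$.

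## 1 Introduction

In a parameter-server system, the link from the workers to the server often limits the speed of training. Saha, Pilanci and Goldsmith [1] asked how to optimize when this link carries a fixed budget of $R$ bits per dimension, including the sub-linear regime $R<1$. They considered two settings:

1. smooth and strongly convex objectives with exact gradients;
2. general convex objectives with noisy subgradients.

We are mainly concerned with the second.

Let $\mathcal X\subset\mathbb R^n$ be a closed convex set of diameter at most $D$ that contains the origin. Let $f:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, and let $x^*$ minimize $f$ over $\mathcal X$. At any $y\in\mathbb R^n$, an oracle $\mathcal O$ returns $\hat g(y)$ with $\|\hat g(y)\|\le B$, whose mean given $y$ and the past lies in $\partial f(y)$. Here $G\le B$, and all norms are Euclidean.

A protocol $\pi\in\Pi_{T,R}$ may use shared randomness and runs for $T$ rounds. In round $t$:

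- The server chooses a point $y_t$ from the messages received so far.
- The worker observes $\hat g(y_t)$ and sends $\lfloor nR\rfloor$ bits, which may depend on everything it has seen.

The server then outputs $x_T\in\mathcal X$. The server must choose the points, since otherwise a single worker could solve the problem alone and transmit the answer. Taking $G=B$, the minimax suboptimality gap is
$$\mathcal E(T,R)=\sup_{\mathcal X}\ \inf_{\pi\in\Pi_{T,R}}\ \sup_{(f,\mathcal O)}\ \mathbb E f(x_T)-f(x^*).$$
Throughout, $nR\ge3$ and $\bar R=\min\{1,R\}$. The letters $c,C$ denote positive absolute constants.

The algorithm DQ-PSGD of [1] has gap $O(DB/\sqrt{\bar RT})$, which matches a lower bound of Mayekar and Tyagi [2]. It is concluded in [1] that the threshold budget $R_{thr}$, at which the unquantized rate is recovered, is of constant order. However, that lower bound concerns quantizers that see one subgradient at a time.

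It was not expected that memory at the worker would help. Error feedback gives the same rate for non-smooth objectives [4], and that rate is optimal for a broad class of error-feedback methods [5]. The usual explanation is that a vector takes $1/R$ rounds to transmit, and a non-smooth function can change its subgradient completely in the meantime.

We prove that memory does help, and determine by how much. For $n\ge4T$,
$$\mathcal E(T,R)\asymp DB\cdot\min\Big\{1,\ \frac1{\sqrt T}+\frac1{RT}\Big\}. \tag{1}$$
Thus $R_{thr}=\Theta(1/\sqrt T)$. In high dimension, a method that reaches gap $\epsilon DB$ with the optimal $O(\epsilon^{-2})$ oracle calls needs $\Theta(n/\epsilon)$ bits in total. DQ-PSGD uses $\Theta(n/\epsilon^2)$.

### 1.1 Our Contributions

1. We propose **Quantized Momentum Averaging (QMA)**, which attains the upper bound in (1) in every dimension (Thm. 2). It meets the budget in every round, scalars included. Coding costs $O(n^2\bar R)$ operations per round.

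2. For $m$ workers with different objectives, we obtain the gap
$$O\Big(\frac{DG}{\sqrt T}+\frac{DB}{\sqrt{mT}}+\frac{DG}{RT}\Big)$$
(Thm. 3). The first two terms are the rate of unquantized synchronous SGD.

3. We prove the lower bound in (1) for all protocols (Thm. 4). The term $1/(RT)$ is necessary even with exact gradients and function values. The minimax rate for strongly convex non-smooth objectives follows (Cor. 1).

4. For smooth and strongly convex objectives with condition number $\kappa$, we prove that in high dimension no protocol converges faster than $\exp(-C\bar RT/\sqrt\kappa)$ (Thm. 5).

### 1.2 Significance and Related Work

**Compressed non-smooth optimization.** The lower bound of [2] was extended in [3] to quantizers that are chosen adaptively but still see one subgradient at a time. The hard instances of [2] are affine on $\mathcal X$, with an oracle that ignores the query. Allowing queries outside $\mathcal X$, as we do and as [4, 5] do, therefore does not evade that bound.

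The lower bound of [5] permits memory. It assumes a zero-respecting algorithm and a worst-case contractive compressor, and neither assumption applies to QMA. For smooth objectives it is already known that compression can be moved into a lower-order term [4]. The recent work [14] tolerates very aggressive unbiased compression by building on a double-momentum method for smooth losses.

**Infrequent communication.** One can spend $1/R$ rounds on each vector and run a parallel algorithm with $RT$ stages. Randomized smoothing [7, 8] and ball acceleration [9] then give dimension-dependent improvements, shown in Table 1. In high dimension, no method with $RT$ stages beats $1/\sqrt{RT}$ [11, 12]. By (1), a stream of short messages is quadratically better than the same traffic sent as complete vectors.

If workers may query private points, communication sliding [13] needs only $O(1/\epsilon)$ exchanges. Its guarantee does not give the linear speed-up of Thm. 3.

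| Method | Suboptimality gap | Budget giving gap $T^{-1/2}$ |
|---|---|---|
| DQ-PSGD [1], RATQ [2] | $(RT)^{-1/2}$ | $1$ |
| Error feedback [4, 5] | $(RT)^{-1/2}$ | $1$ |
| Batched smoothing [7, 8] | $T^{-1/2}+n^{1/4}(RT)^{-1}$ | $n^{1/4}T^{-1/2}$ |
| Batched ball acceleration [9] | $T^{-1/2}+n^{1/2}(RT)^{-3/2}$ | $n^{1/3}T^{-2/3}$ |
| **QMA (this work)** | $T^{-1/2}+(RT)^{-1}$ | $T^{-1/2}$ |
| **Lower bound, $n\ge4T$ (this work)** | $T^{-1/2}+(RT)^{-1}$ | $T^{-1/2}$ |

*Table 1: Rates for $D=B=1$ and $1/T\le R\le1$. Earlier results are translated into our model, ignoring logarithms.*

**Techniques.** We borrow several ideas. Querying at a running average is due to Nesterov and Shikhman [15] and Cutkosky [16]. Our potential function treats the iteration as a form of elastic averaging [17]. The code is a randomized version of the sign measurements of one-bit compressed sensing [18]. Hegazy et al. [10] observed that quantization noise with an exactly Gaussian law can serve as smoothing noise. We need only a comparison with a Gaussian, and we obtain a dimension-free rate from it.

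Our lower bound uses the Wishart conditioning argument of Braverman et al. [19], which counts queries. Wishart instances also appear in [20], for function-value oracles. The new step here is to bound the progress of each query by the number of bits used to aim it.

## 2 Gaussian-Dominated Errors

Write $\xi\preceq\zeta$ if $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\zeta)$ for every convex function $\varphi$. This order is preserved by linear maps. It is also preserved by concatenating independent vectors, as one sees by replacing them one at a time. A centered Gaussian is below any centered Gaussian with larger covariance.

We work with vectors $x=(x^j)_j$ consisting of finitely many blocks in $\mathbb R^n$. One block suffices for a single worker. Let $\gamma=(\gamma^j)_j$ have independent $\mathcal N(0,I_n/n)$ blocks, so that $\mathbb E\|\gamma^j\|^2=1$.

**Definition 1 (Dominated error).** A random vector $\xi$ is *$s^2$-dominated* if $\xi\preceq(s_j\gamma^j)_j$ for some numbers $s_j$ with $\sum_js_j^2\le s^2$.

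Such a vector satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le s^2$.

**Definition 2 (Block-Lipschitz function).** A function $F$ is *$\bar G$-block-Lipschitz* if $|F(x)-F(\tilde x)|\le\sum_jG_j\|x^j-\tilde x^j\|$ for some $G_j\ge0$ with $\sum_jG_j\le\bar G$.

**Lemma 1 (Cost of a dominated error).** *Let $F$ be convex and $\bar G$-block-Lipschitz, and put $F_\sigma(x)=\mathbb EF(x+\sigma\gamma)$. If $\xi$ is $s^2$-dominated, then*
$$\mathbb EF_\sigma(x+\xi)\le F_\sigma(x)+\frac{\bar Gs^2}{2\sigma}.$$

The proof is in App. A. In its worst direction, $F_\sigma$ can have curvature of order $\sqrt n\,\bar G/\sigma$. Lemma 1 says that a dominated error only experiences curvature $\bar G/\sigma$.

## 3 Source Coding with Dominated Errors

### 3.1 Proposed Quantization Strategy

Let $k=\min\{n,\lfloor nR\rfloor-2\}$ and $\omega=2\pi n/k$. Since $nR\ge3$, we have $\lfloor nR\rfloor-2\ge nR/4$, and so
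$$2\pi\le\omega\le8\pi/\bar R.$$

Suppose the worker holds $v\in\mathbb R^n$ and both parties know a gain $\rho\ge\|v\|$. They share fresh independent vectors $\phi_1,\dots,\phi_k\sim\mathcal N(0,I_n)$. Independently for each $j$, the worker sends
$$b_j=\begin{cases}\operatorname{sign}\langle\phi_j,v\rangle&\text{with probability }\|v\|/\rho,\\ \text{a fair random sign}&\text{otherwise.}\end{cases}$$
The server decodes
$$\mathsf Q(v)=\sqrt{\frac\pi2}\;\frac\rho k\sum_{j=1}^kb_j\phi_j ,$$
with $\mathsf Q(v)=0$ if $\rho=0$. Encoding and decoding take $O(nk)$ operations.

**Theorem 1 (Quantization error).** *The error $\mathsf Q(v)-v$ is $\omega\rho^2$-dominated.*

The proof, a symmetrization argument, is in App. A.

### 3.2 Sending the Gain with Two Bits

The vectors that we quantize change slowly, so their gains can be sent differentially.

**Lemma 2 (Gain tracking).** *Let $d_1=0$ and $d_{t+1}=(1-2\theta)d_t-\eta g_t$, where $0<\theta\le1/2$ and $\|g_t\|\le H$. Put $\Delta=2\eta H$ and $\rho_t=\Delta\lceil\|d_t\|/\Delta\rceil$. Then*
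$$\rho_{t+1}-\rho_t\in\{-\Delta,0,\Delta\}\qquad\text{and}\qquad\|d_t\|^2\le\rho_t^2\le2\|d_t\|^2+8\eta^2H^2.$$

*Proof.* By induction, $\|d_t\|\le\eta H/(2\theta)$. Hence $\|d_{t+1}-d_t\|\le\Delta$, which gives the first claim. The second follows from $\|d_t\|\le\rho_t\le\|d_t\|+\Delta$. ∎

A complete message therefore has $k+2\le\lfloor nR\rfloor$ bits.

## 4 Proposed Optimization Algorithms

### 4.1 General Convex and Non-Smooth Objectives

We replace the constraint by an exact penalty and minimize $F=f+G\operatorname{dist}(\cdot,\mathcal X)$. Let $p(y)$ be a subgradient of the penalty, and let $\Gamma_{\mathcal X}$ be the projection onto $\mathcal X$. The vectors $\gamma_t$ below are fresh copies of $\gamma$.

> **Algorithm 1: QMA**
>
> **Initialize:** $d_1=q_1=a_1=w_0=0$.
>
> **For** $t=1,\dots,T$:
>
> - **Server:**
>   - $w_t=w_{t-1}+a_t+q_t$ (running sum)
>   - $a_{t+1}=a_t+\theta q_t$ (anchor update)
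>   - $y_t=(w_t+\sigma\gamma_t)/t$ (query point)
> - **Worker:**
>   - $g_t=\hat g(y_t)+p(y_t)$ (noisy subgradient of $F$)
>   - $d_{t+1}=(1-2\theta)d_t-\eta g_t$ (momentum update)
>   - Send the gain increment and the $k$ signs for $d_{t+1}$. (encoding)
> - **Server:** $q_{t+1}=\mathsf Q(d_{t+1})$ (decoding)
>
> **Output:** $x_T=\Gamma_{\mathcal X}(y_T)$.

We analyze these recursions in a form that also covers multiple workers. Let $\mathcal F_{t-1}$ denote the history up to and including $g_{t-1}$, before $d_t$ is encoded.

**Proposition 1 (Momentum averaging under dominated errors).** *Let $F$ be convex and $\bar G$-block-Lipschitz, with a global minimizer $u$ of norm at most $D$. Run the recursions of Alg. 1 for $w_t,a_t,y_t,d_t$. Suppose that, for some $\bar B>0$ and $\bar\omega\ge1$:*

- *(a) Given $\mathcal F_{t-1}$, $q_t$ and $\gamma_t$, the vector $g_t$ has mean in $\partial F(y_t)$ and second moment at most $\bar B^2$.*
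- *(b) Given $\mathcal F_{t-1}$, the error $q_t-d_t$ is $\bar\omega(\|d_t\|^2+\eta^2\bar B^2)$-dominated.*

*Choose*
$$\theta=\frac1{6\bar\omega},\qquad\eta=\frac D{\bar B\sqrt T+\bar G\bar\omega},\qquad\sigma=6\bar G\bar\omega^2\eta. \tag{2}$$
*Then*
$$\mathbb EF(y_T)-F(u)\le\frac{3D\bar B}{\sqrt T}+\frac{9D\bar G\bar\omega}T.$$

The proof is in App. B and rests on three observations.

- The server's increment $a_t+q_t$ is an unbiased estimate of $z_t=a_t+d_t$, and $z_t$ responds to the latest subgradient with no delay.
- The regret of the sequence $z_t$ contains a negative term proportional to $\sum_t\|d_t\|^2$.
- By Lemma 1, the total cost of quantization is proportional to the same sum, up to a small additive term. The choice (2) makes the two cancel.

**Theorem 2 (QMA convergence guarantee).** *Use (2) with $\bar B=2B$, $\bar G=2G$ and $\bar\omega=8\omega$. In every dimension, QMA belongs to $\Pi_{T,R}$ and satisfies*
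$$\mathbb Ef(x_T)-f(x^*)\le\frac{6DB}{\sqrt T}+\frac{144\,\omega DG}T\le C\Big(\frac{DB}{\sqrt T}+\frac{DG}{RT}\Big).$$

*Proof.* The function $F$ is $2G$-Lipschitz, and $F(y)\ge f(\Gamma_{\mathcal X}(y))\ge f(x^*)=F(x^*)$. Since $\|g_t\|\le2B$, condition (a) holds. Thm. 1 and Lemma 2, with $H=2B$, give (b). Apply Prop. 1 with $u=x^*$. ∎

### 4.2 Extension to Multiple Workers

Now let $f=\frac1m\sum_{i=1}^mf_i$, where each $f_i$ is convex and $G$-Lipschitz. Worker $i$ has an oracle for $f_i$ bounded by $B$, and the oracles are conditionally independent. In each round the server assigns one point to each worker, and each worker replies with $\lfloor nR\rfloor$ bits. As in [1], the downlink is unconstrained. We assume no similarity between the $f_i$.

The difficulty is that local momentum buffers may be large even when their sum is small. To damp each buffer separately, we give worker $i$ an offset $x^i$ from the common model $x^0$ and minimize
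$$F(x^0,\dots,x^m)=\frac1m\sum_{i=1}^m\Big[f_i(x^0+x^i)+G\|x^i\|\Big]+G\operatorname{dist}(x^0,\mathcal X). \tag{3}$$

The server maintains all $m+1$ blocks of $w_t$, $a_t$ and $y_t$, together with a buffer $d^s_t$. All buffers start at zero. Round $t$ proceeds as follows.

1. The server computes $p^0_t=p(y^0_t)$ and a subgradient $p^i_t$ of $G\|\cdot\|$ at $y^i_t$. It sends $y^0_t+y^i_t$ and $p^i_t$ to worker $i$.

2. Worker $i$ obtains $\hat g^i_t$ at that point and updates
$$d^i_{t+1}=(1-2\theta)d^i_t-\frac\eta m(\hat g^i_t+p^i_t).$$
It transmits $q^i_{t+1}=\mathsf Q(d^i_{t+1})$, using coding randomness independent of the other workers'.

3. The server updates
$$d^s_{t+1}=(1-2\theta)d^s_t-\eta\Big(p^0_t-\frac1m\sum_ip^i_t\Big),\qquad q^0_{t+1}=d^s_{t+1}+\sum_iq^i_{t+1}.$$

The output is $x_T=\Gamma_{\mathcal X}(y^0_T)$.

**Theorem 3 (Multi-worker convergence guarantee).** *Use (2) with $\bar B^2=4G^2+5B^2/m$, $\bar G=4G$ and $\bar\omega=28\omega$. For all $m$ and $n$,*
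$$\mathbb Ef(x_T)-f(x^*)\le C\Big(\frac{DG}{\sqrt T}+\frac{DB}{\sqrt{mT}}+\frac{DG}{RT}\Big).$$

The proof is in App. C. A budget of $R=1/\sqrt T$ therefore recovers the unquantized rate for any number of workers.

## 5 Lower Bounds for Arbitrary Protocols

We return to a single worker. Both lower bounds come from one random linear system. Let $1\le h\le n$ and $\delta=h/n$. Let $Z$ be an $(n+h)\times n$ standard Gaussian matrix, and let $v$ be an independent uniform unit vector. Put
$$A=\frac{Z^\top Z}{n+h},\qquad x^*=A^{-1}v. \tag{4}$$

**Lemma 3 (Progress per bit).** *Let $n\ge\max\{4T,16\}$. Consider any protocol in which the worker knows $v$, observes $Ay_t$ in round $t$, and sends $\lfloor nR\rfloor$ bits per round. With probability at least $3/4$, the server's output satisfies*
$$\|x_T-x^*\|\ge\|x^*\|\exp(-2-96\,\delta\bar RT).$$

The proof is in App. D. Given all that the worker knows, only one unexplored direction is correlated with $x^*$, and its squared correlation is of order $\delta$. The server needs about $nc^2$ bits to produce a query whose overlap with that direction is $c$.

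### 5.1 Non-Smooth Objectives

**Theorem 4 (Minimax lower bound).** *Let $n\ge4T$, and let $\mathcal X$ be the centered ball of diameter $D$. For every $\pi\in\Pi_{T,R}$ there is a pair $(f,\mathcal O)$ such that*
$$\mathbb Ef(x_T)-f(x^*)\ge cDB\min\Big\{1,\frac1{\sqrt T}+\frac1{RT}\Big\}.$$

The proof is in App. E. Thms. 2 and 4, together with the trivial upper bound $DB$, establish (1).

**Corollary 1 (Strongly convex, non-smooth objectives).** *Replace the bound on the diameter of $\mathcal X$ by the assumption that $f$ is $\mu$-strongly convex on $\mathcal X$. For $n\ge4T$, the minimax gap is of order*
$$\frac{B^2}\mu\min\Big\{1,\ \frac1T+\frac1{(RT)^2}\Big\}.$$

The proof is in App. F. The threshold budget is again $\Theta(1/\sqrt T)$.

### 5.2 Smooth and Strongly Convex Objectives

**Theorem 5 (Lower bound on linear convergence).** *Let $\kappa=L/\mu\ge400$ and $n\ge\max\{4T,\kappa\}$. For every $T$-round protocol with exact gradients and budget $R$, there is an $L$-smooth, $\mu$-strongly convex quadratic with $\|x^*\|\le D$ for which*
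$$\mathbb E\|x_T-x^*\|\ge cD\exp\big(-C\bar RT/\sqrt\kappa\big).$$

The proof is in App. E. With an unbiased compressor of relative variance $\omega$, accelerated compressed gradient descent [21] needs $O((1+\omega)\sqrt\kappa\log(1/\epsilon))$ rounds. The exponent in Thm. 5 is therefore sharp up to a constant, under the convention of [1] that the gain is transmitted exactly.

By contrast, [1, 6] aim at the contraction factor $\max\{\frac{\kappa-1}{\kappa+1},2^{-R}\}$. Their workers evaluate gradients at error-corrected points that the server does not know. Thm. 5 shows that this freedom is necessary. With server-chosen points in high dimension, that factor is unattainable when $\kappa$ is large and $R\ll1/\sqrt\kappa$.

## 6 Conclusions

In high dimension, non-smooth convex optimization retains its unquantized rate down to $\Theta(1/\sqrt T)$ bits per dimension, and no further. The worker needs only a momentum buffer, and the same budget suffices for heterogeneous workers. Smooth and strongly convex problems allow no such saving.

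Our results have three limitations. The lower bounds require $n\ge4T$, and we do not determine the rate for larger $T$. QMA may query points outside $\mathcal X$. Finally, we do not claim that the last term of Thm. 3 has the best dependence on $m$.

# Appendices

## A Proofs of Lemma 1 and Thm. 1: Dominated Errors

**Lemma 1.** The function $F_\sigma$ is convex. Replacing $\xi$ by its dominating Gaussian and adding the two independent Gaussians gives
$$\mathbb EF_\sigma(x+\xi)\le\mathbb EF\Big(x+\big(\sqrt{\sigma^2+s_j^2}\;\gamma^j\big)_j\Big)\le F_\sigma(x)+\sum_jG_j\Big(\sqrt{\sigma^2+s_j^2}-\sigma\Big)\mathbb E\|\gamma^j\|.$$
Now use $\mathbb E\|\gamma^j\|\le1$, $G_j\le\bar G$ and $\sqrt{\sigma^2+s_j^2}-\sigma\le s_j^2/(2\sigma)$. ∎

**Theorem 1.** Assume $\rho>0$, and put $U_j=\sqrt{\pi/2}\,(\rho/k)\,b_j\phi_j$. For $v\ne0$, rotation invariance gives
$$\mathbb E[\operatorname{sign}\langle\phi_j,v\rangle\,\phi_j]=\sqrt{2/\pi}\;v/\|v\|.$$
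Hence $\mathbb EU_j=v/k$, and this also holds for $v=0$.

Let $U_j'$ be independent copies of the $U_j$, and let $\varepsilon_j$ be independent fair signs. For convex $\varphi$,
$$\mathbb E\varphi\Big(\sum_jU_j-v\Big)\le\mathbb E\varphi\Big(\sum_j(U_j-U_j')\Big)=\mathbb E\varphi\Big(\sum_j\varepsilon_j(U_j-U'_j)\Big)\le\mathbb E\varphi\Big(2\sum_j\varepsilon_jU_j\Big).$$
The three steps use Jensen's inequality, symmetry and convexity, respectively.

The products $\varepsilon_jb_j$ are independent fair signs, independent of all the $\phi_j$. Thus $2\sum_j\varepsilon_jU_j$ has law $\mathcal N(0,2\pi\rho^2I_n/k)$, which is the law of $\sqrt\omega\,\rho\,\gamma$. ∎

## B Proof of Prop. 1: Momentum Averaging

Subtract a constant so that $F(u)=0$. Put $\xi_t=q_t-d_t$ and $z_t=a_t+d_t$. The vectors $w_{t-1}$, $a_t$ and $z_t$ are $\mathcal F_{t-1}$-measurable. Define
$$\mathrm{Reg}=\sum_{t=1}^T\mathbb E\langle g_t,z_t-u\rangle,\qquad M=\sum_{t=1}^T\mathbb E\|d_t\|^2.$$
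Both are finite by (a) and (b). By (2), $T\eta^2\bar B^2\le D^2$.

**Step 1: Regret and momentum.** The recursions give
$$z_{t+1}=z_t-\eta g_t-\theta d_t+\theta\xi_t,\qquad a_{t+1}=a_t+\theta d_t+\theta\xi_t.$$
Let $P_t=\|z_t-u\|^2+\|a_t-u\|^2$. Expanding the squares and using $z_t-a_t=d_t$, we get
$$\begin{aligned}P_{t+1}\le{}&P_t-2\eta\langle g_t,z_t-u\rangle-2\theta\|d_t\|^2+2\theta\langle\xi_t,z_t+a_t-2u\rangle\\&+2\eta^2\|g_t\|^2+2\theta^2\|\xi_t-d_t\|^2+\theta^2\|\xi_t+d_t\|^2.\end{aligned}$$
By (b), $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. The second line therefore has expectation at most
$$2\eta^2\bar B^2+3\theta^2\Big[(1+\bar\omega)\mathbb E\|d_t\|^2+\bar\omega\eta^2\bar B^2\Big]\le3\eta^2\bar B^2+\theta\,\mathbb E\|d_t\|^2,$$
where we used $\theta=1/(6\bar\omega)$ and $\bar\omega\ge1$. Summing over $t$ gives
$$2\eta\,\mathrm{Reg}+\theta M\le2\|u\|^2+3T\eta^2\bar B^2\le5D^2. \tag{5}$$

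**Step 2: From regret to the last query.** Let $\bar g_t\in\partial F(y_t)$ be the conditional mean in (a). Since $y_1=\sigma\gamma_1$ and $z_1=0$,
$$\mathbb EF(y_1)\le\mathbb E\langle\bar g_1,\sigma\gamma_1-u\rangle\le\bar G\sigma+\mathbb E\langle g_1,z_1-u\rangle.$$

For $t\ge2$, define
$$y'_t=\frac{w_{t-1}+\xi_t+\sigma\gamma_t}{t-1},\qquad\text{so that}\qquad ty_t=(t-1)y'_t+z_t.$$
Apply the subgradient inequality at $y_t$ to the point $y'_t$ with weight $t-1$, and to the point $u$ with weight $1$. This gives
$$tF(y_t)\le(t-1)F(y'_t)+\langle\bar g_t,z_t-u\rangle.$$

The function $\Phi(x)=(t-1)F(x/(t-1))$ is convex and $\bar G$-block-Lipschitz. The vector $\gamma_t$ is independent of $(w_{t-1},\xi_t)$, and $\gamma_{t-1}$ is independent of $w_{t-1}$. Therefore
$$(t-1)\mathbb EF(y'_t)=\mathbb E\Phi_\sigma(w_{t-1}+\xi_t),\qquad(t-1)\mathbb EF(y_{t-1})=\mathbb E\Phi_\sigma(w_{t-1}).$$
Applying Lemma 1 conditionally on $\mathcal F_{t-1}$ yields
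$$t\,\mathbb EF(y_t)\le(t-1)\mathbb EF(y_{t-1})+\mathbb E\langle g_t,z_t-u\rangle+\frac{\bar G\bar\omega}{2\sigma}\big(\mathbb E\|d_t\|^2+\eta^2\bar B^2\big).$$
Summing over $t$,
$$T\,\mathbb EF(y_T)\le\mathrm{Reg}+\bar G\sigma+\frac{\bar G\bar\omega}{2\sigma}(M+D^2). \tag{6}$$

**Step 3: Cancellation.** By (2), $\bar G\bar\omega/\sigma=\theta/\eta$. When (5) is substituted into (6), the terms in $M$ cancel, leaving
$$T\,\mathbb EF(y_T)\le\frac{3D^2}\eta+6\bar G^2\bar\omega^2\eta\le3D\bar B\sqrt T+9D\bar G\bar\omega.\qquad∎$$

## C Proof of Thm. 3: Multiple Workers

The function (3) is convex. It is block-Lipschitz with $G_0=2G$ and $G_i=2G/m$, so $\bar G=4G$. Since each $f_i$ is $G$-Lipschitz,
$$F(x)\ge f(x^0)+G\operatorname{dist}(x^0,\mathcal X)\ge f(\Gamma_{\mathcal X}(x^0)).$$
Thus $u=(x^*,0,\dots,0)$ minimizes $F$, with $F(u)=f(x^*)$. It remains to verify the two conditions of Prop. 1.

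**Condition (a).** Define
$$g^0_t=\frac1m\sum_i\hat g^i_t+p^0_t,\qquad g^i_t=\frac1m(\hat g^i_t+p^i_t).$$
The conditional mean of $g_t$ is a subgradient of $F$ at $y_t$. By independence of the oracles, $g^0_t$ has conditional second moment at most $4G^2+B^2/m$. Also $\|g^i_t\|\le2B/m$. The total second moment is thus at most $4G^2+5B^2/m=\bar B^2$.

Put $d^0_t=d^s_t+\sum_id^i_t$. Then every block of $d_t$, including block $0$, obeys $d_{t+1}=(1-2\theta)d_t-\eta g_t$.

**Condition (b).** Condition on $\mathcal F_{t-1}$. Let $\rho_i$ be the gain of worker $i$, and let $\xi^i=q^i_t-d^i_t$. The $\xi^i$ are independent, so Thm. 1 gives
$$q_t-d_t=\Big(\sum_i\xi^i,\ \xi^1,\dots,\xi^m\Big)\preceq\sqrt\omega\,\Big(\sum_i\rho_i\gamma^i,\ \rho_1\gamma^1,\dots,\rho_m\gamma^m\Big).$$
For any vectors $\alpha_0,\dots,\alpha_m$,
$$\sum_i\rho_i^2\|\alpha_0+\alpha_i\|^2\le2\|\alpha_0\|^2\sum_i\rho_i^2+2\sum_i\rho_i^2\|\alpha_i\|^2.$$
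Hence the covariance of the Gaussian above is at most that of $(s_j\gamma^j)_{j=0}^m$, where $s_0^2=2\omega\sum_i\rho_i^2$ and $s_i^2=2\omega\rho_i^2$. Lemma 2 with $H=2B/m$ now gives
$$\sum_js_j^2=4\omega\sum_i\rho_i^2\le4\omega\Big(2\|d_t\|^2+\frac{32\eta^2B^2}m\Big)\le28\omega\big(\|d_t\|^2+\eta^2\bar B^2\big).$$

Prop. 1 and the bound $\omega\le8\pi(1+1/R)$ complete the proof. ∎

## D Proof of Lemma 3: Progress per Bit

### D.1 Facts on Wishart matrices

Write $W\sim\mathcal W_d$ if $W=Y^\top Y$ for a $(d+h)\times d$ standard Gaussian matrix $Y$. This law is rotation invariant. We use two classical facts [22, §3.2].

- **(W1)** The Schur complement of the first diagonal entry of $W$ has law $\mathcal W_{d-1}$ and is independent of the first column of $W$.
- **(W2)** If $Y$ is a $\nu\times d$ standard Gaussian matrix with $\nu\ge d$, and $e$ is a unit vector, then $1/(e^\top(Y^\top Y)^{-1}e)\sim\chi^2_{\nu-d+1}$.

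We also need the following consequence.

- **(W3)** For a unit vector $e$, we have $W^{-1}e=(e^\top W^{-1}e)(e+\beta)$, where $\beta$ has the law of $\zeta/\chi$. Here $\zeta$ is standard Gaussian on $e^\perp$, and $\chi^2\sim\chi^2_{h+2}$ is independent of $\zeta$.

To prove (W3), take $e$ to be the first basis vector, so that $\beta=-W_{22}^{-1}W_{21}$. Given the last $d-1$ columns of $Y$, this vector is $\mathcal N(0,W_{22}^{-1})$. Hence $\|\beta\|^2$ has the law of $\zeta^\top W_{22}^{-1}\zeta$, which by (W2) is the law of $\|\zeta\|^2/\chi^2$. Rotation invariance of $\beta$ gives the claim.

### D.2 The unexplored subspace

Fix the randomness of the protocol, and treat the output as an extra query $y_{T+1}$. By Gram–Schmidt, there are orthonormal vectors $e_1,\dots,e_{T+1}$ such that $e_t$ is a function of the first $t-1$ messages and
$$y_t\in V_t:=\operatorname{span}(e_1,\dots,e_t).$$
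If a query adds no new direction, we add one by a fixed rule.

Let $\mathcal G_t$ be generated by $v,Ae_1,\dots,Ae_t$. It determines the first $t$ messages, and hence $e_{t+1}$.

Write $A$ and $v$ in blocks with respect to $V_t\oplus V_t^\perp$, and define
$$A_t=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad r_t=v_2-A_{21}A_{11}^{-1}v_1,$$
with $A_0=A$ and $r_0=v$. The residual $r_t$ is $\mathcal G_t$-measurable. By block elimination, the projection of $x^*$ onto $V_t^\perp$ is
$$x_t^\perp=A_t^{-1}r_t.$$
There are finitely many possible subspaces $V_t$, and almost surely $x^*$ lies in none of them. So $r_t\ne0$, and we may put
$$\hat r_t=r_t/\|r_t\|,\qquad c_t=\langle\hat r_t,e_{t+1}\rangle.$$

As in [19], the conditional law of $(n+h)A_t$ given $\mathcal G_t$ is $\mathcal W_{n-t}$. This holds for $t=0$. Given $\mathcal G_t$, revealing $Ae_{t+1}$ is equivalent to revealing $A_te_{t+1}$, and $A_{t+1}$ is the Schur complement of the corresponding diagonal entry of $A_t$. Rotation invariance and (W1) complete the induction.

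### D.3 Progress in one round

Condition on $\mathcal G_t$. By (W3), $x^\perp_t$ has the same direction, in law, as $\chi\hat r_t+\zeta$. Here $\zeta$ is standard Gaussian on $V_t^\perp\cap\hat r_t^\perp$.

Write $e_{t+1}=c_t\hat r_t+\sqrt{1-c_t^2}\,e'$, with $e'$ a unit vector in that subspace. Let $\zeta'$ be the part of $\zeta$ orthogonal to $e'$. Since $x^\perp_{t+1}$ is obtained by removing the $e_{t+1}$-component of $x_t^\perp$,
$$\frac{\|x^\perp_t\|^2}{\|x^\perp_{t+1}\|^2}-1=\frac{\langle x^\perp_t,e_{t+1}\rangle^2}{\|x^\perp_{t+1}\|^2}\le\frac{\big(c_t\chi+\sqrt{1-c_t^2}\,\langle\zeta,e'\rangle\big)^2}{\|\zeta'\|^2}.$$
The numerator has mean $1+(h+1)c_t^2$. The denominator is an independent $\chi^2_{n-t-2}$ variable, whose reciprocal has mean $1/(n-t-4)\le2/n$.

Using $\ln(1+x)\le x$ and summing over $t=0,\dots,T$, we obtain
$$\mathbb E\ln\frac{\|x^*\|^2}{\|x^\perp_{T+1}\|^2}\le\frac2n\Big(T+1+(h+1)\,\mathbb E\sum_{t=0}^Tc_t^2\Big). \tag{7}$$

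### D.4 The cost of aiming the queries

Fix one of the $2^{T\lfloor nR\rfloor}$ possible message strings $\tau$. It determines a non-random sequence $e^\tau_1,\dots,e^\tau_{T+1}$. Define $V^\tau_t$, $r^\tau_t$ and $c^\tau_t$ from this sequence for every $(A,v)$, whether or not the protocol actually produces $\tau$.

Let $O$ be an orthogonal map that fixes $V^\tau_t$ pointwise. The transformation $(A,v)\mapsto(OAO^\top,Ov)$ preserves the law of $(A,v)$. It sends $r^\tau_j$ to $Or^\tau_j$ for every $j\le t$, and so leaves $c^\tau_0,\dots,c^\tau_{t-1}$ unchanged. Given these earlier overlaps, $\hat r^\tau_t$ is therefore uniform on the unit sphere of $(V_t^\tau)^\perp$.

The even moments of a coordinate of a uniform unit vector in $\mathbb R^d$ are at most those of $\mathcal N(0,1/d)$. With $d=n-t\ge n/2$, this gives
$$\mathbb E\Big[e^{n(c^\tau_t)^2/8}\,\Big|\,c_0^\tau,\dots,c^\tau_{t-1}\Big]\le\Big(1-\frac n{4d}\Big)^{-1/2}\le\sqrt2.$$
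The actual overlaps equal those of one of the strings. Hence
$$\mathbb E\exp\Big(\frac n8\sum_tc_t^2\Big)\le\sum_\tau\mathbb E\exp\Big(\frac n8\sum_t(c^\tau_t)^2\Big)\le2^{nRT+(T+1)/2}\le2^{2nRT}.$$

Jensen's inequality gives $\mathbb E\sum_tc_t^2\le12RT$. The sum is also at most $T+1$, so $\mathbb E\sum_tc_t^2\le12\bar RT$. Thus (7) is at most $1+48\delta\bar RT$.

The logarithm in (7) is non-negative, and $\|x_T-x^*\|\ge\|x^\perp_{T+1}\|$. Markov's inequality completes the proof. ∎

## E Proofs of Thms. 4 and 5: Lower Bounds

### E.1 A good event

Suppose $17\sqrt n\le h\le n$, which forces $h\ge289$. We claim that the following event $\mathcal A$ has probability at least $3/4$:
$$\frac{\delta^2}{64}\le\lambda_{\min}(A)\le\lambda_{\max}(A)\le6,\qquad v^\top x^*\le\frac4\delta,\qquad\frac14\delta^{-3/2}\le\|x^*\|\le9\delta^{-3/2}.$$

By [23, Thm. II.13], with probability at least $1-2e^{-s^2/2}$, all singular values of $Z$ lie within $\sqrt n+s$ of $\sqrt{n+h}$. Take $s=h/(4\sqrt{n+h})\ge3$. Since $\sqrt{n+h}-\sqrt n\ge2s$, the eigenvalue bounds hold except with probability $0.03$.

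By (W2) and (W3),
$$v^\top x^*=\frac{n+h}{\chi^2_{h+1}},\qquad\|x^*\|^2=(v^\top x^*)^2\Big(1+\frac{\chi^2_{n-1}}{\chi^2_{h+2}}\Big).$$
By Chebyshev's inequality, each of the conditions
$$\chi^2_{h+1}\in[h/2,2h],\qquad\chi^2_{h+2}\in[h/2,2h],\qquad\chi^2_{n-1}\in[n/2,2n]$$
fails with probability at most $0.03$. When all three hold, $v^\top x^*\in[\frac1{2\delta},\frac4\delta]$ and $\|x^*\|^2\in[\frac1{16\delta^3},\frac{80}{\delta^3}]$. This proves the claim.

### E.2 Proof of Thm. 4

**The statistical term.** This part is classical. Let $\alpha=1/(4\sqrt T)$ and $f(x)=\pm\alpha B\langle e,x\rangle$ for a fixed unit vector $e$. The oracle returns $B\varepsilon e$, where $\varepsilon$ is a random sign with mean $\pm\alpha$.

By Pinsker's inequality, the two laws of the $T$ answers are within total variation distance $1/3$. For one of the two instances, the gap is then at least $\alpha DB/2$ with probability at least $1/3$. This gives the lower bound $DB/(24\sqrt T)$.

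**The communication term.** Let $\delta_0=\min\{1,1/(100RT)\}$. It remains to prove the lower bound $c\delta_0DB$. If $\delta_0<17/\sqrt n$, then $\delta_0\le9/\sqrt T$ and the statistical term suffices.

Otherwise, take $h=\lceil\delta_0n\rceil$ in (4). Then $17\sqrt n\le h\le n$ and $\delta_0\le\delta\le2\delta_0$. After rescaling, we may assume $D=18\delta^{-3/2}$ and $B=\sqrt6$. Define
$$f(x)=\sqrt{x^\top Ax-2v^\top x+5/\delta}.$$
On $\mathcal A$, this equals
$$f(x)=\sqrt{(x-x^*)^\top A(x-x^*)+\ell},\qquad\ell=5/\delta-v^\top x^*\in[1/\delta,5/\delta].$$
So $f$ is convex and $\sqrt6$-Lipschitz, and its minimizer $x^*$ lies in $\mathcal X$.

The value $f(y)$ and the gradient $(Ay-v)/f(y)$ can be computed from $y$, $v$ and $Ay$. Off $\mathcal A$, we feed the protocol the same expressions when they are defined and admissible, and zero otherwise. The protocol is then of the kind covered by Lemma 3.

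With probability at least $1/2$, both $\mathcal A$ and $\|x_T-x^*\|\ge e^{-4}\|x^*\|$ hold. In that case
$$(x_T-x^*)^\top A(x_T-x^*)\ge c_1/\delta,\qquad c_1=e^{-8}/1024,$$
and hence
$$f(x_T)-f(x^*)\ge\big(\sqrt{5+c_1}-\sqrt5\big)\,\delta^{-1/2}\ge c\,\delta DB.$$
The gap is non-negative on $\mathcal A$. By averaging, some fixed instance in $\mathcal A$ has expected gap at least $c\delta DB/2$. ∎

### E.3 Proof of Thm. 5

Take $h=\lceil20n/\sqrt\kappa\rceil$. The assumptions give $17\sqrt n\le h\le n$ and $20/\sqrt\kappa\le\delta\le21/\sqrt\kappa$. After rescaling, assume $L=6$ and $D=9\delta^{-3/2}$.

Let $f(x)=\frac12x^\top Ax-v^\top x$. On $\mathcal A$, this function is $L$-smooth and $\|x^*\|\le D$. Its strong convexity constant is at least $\delta^2/64\ge6/\kappa=\mu$.

By Lemma 3, with probability at least $1/2$, the event $\mathcal A$ holds and
$$\|x_T-x^*\|\ge\frac D{36}\exp\Big(-2-\frac{2016\,\bar RT}{\sqrt\kappa}\Big).$$
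Averaging over the instances in $\mathcal A$ completes the proof. ∎

## F Proof of Cor. 1: Strongly Convex Objectives

**Upper bound.** In App. B, the bound on $\|u\|$ is used only in (5). So Thm. 2 remains valid when the origin is moved to a random starting point $x_0$, fixed before the run, with $\mathbb E\|x_0-x^*\|^2\le D^2$.

Run QMA in phases $j=0,1,\dots$ of length $T_j=2^j$, each starting from the previous output. In phase $j$, replace $D$ by
$$D_j=\frac{8\epsilon_j}\mu,\qquad\text{where}\qquad\epsilon_j=\frac{6B}{\sqrt{T_j}}+\frac{144\,\omega B}{T_j}.$$
Strong convexity and the Lipschitz bound place every point of $\mathcal X$ within $2B/\mu\le D_0$ of $x^*$. In particular, the gap never exceeds $2B^2/\mu$.

Suppose phase $j$ starts at mean squared distance at most $D_j^2$. It ends with expected gap at most $D_j\epsilon_j=8\epsilon_j^2/\mu$. By strong convexity, its final mean squared distance is at most $16\epsilon_j^2/\mu^2$. This is at most $D_{j+1}^2$, because $\epsilon_{j+1}\ge\epsilon_j/2$. The last complete phase has length at least $T/4$, which gives the upper bound.

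**Lower bound.** Apply Thm. 4 with oracle bound $B/2$, and write its conclusion as $\epsilon DB$. Here $\epsilon\le1$ is a constant multiple of $\min\{1,T^{-1/2}+(RT)^{-1}\}$. Choose $D=\epsilon B/\mu$.

Let $\psi$ equal $\frac\mu2\|x\|^2$ on the centered ball of diameter $D$, and continue it linearly in $\|x\|$ outside. Then $\psi$ is convex and $(B/2)$-Lipschitz, and $0\le\psi\le\epsilon DB/8$ on the ball.

A worker with an oracle for $f$ can simulate an oracle for $f+\psi$ bounded by $B$. Every protocol for the strongly convex class therefore has, on some $f+\psi$, expected gap at least
$$\epsilon DB-\frac{\epsilon DB}8=\frac{7\epsilon^2B^2}{8\mu}.\qquad∎$$
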